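# A short convergence proof for a recursive identifier subject to gross errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Bako's convergence theorem for a weighted recursive least squares identifier whose data contain impulsive errors of arbitrary size. The regressors are assumed to have norm at most one, and the gaps between errors are assumed bounded. Under the dwell-time condition of the original theorem, we recover its ball, rate and entry-time bound on any horizon, finite or infinite, on which that condition holds. The proof reduces the analysis to one scalar affine recursion. On an infinite horizon it also yields a smaller ball under a weaker condition. An example shows that a condition imposed on a single finite horizon does not control the error beyond that horizon.

*Key words:* robust estimation, impulsive errors, recursive least squares, dwell time.

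## 1 Introduction

Let the data be generated by

$$y(t)=x(t)^\top\theta^o+f(t),\qquad t=1,2,\dots, \tag{1}$$

where $x(t)\in\mathbb R^n$ is measured and $\theta^o$ is to be estimated. The disturbance $f(t)$ is nonzero exactly at some unknown times $t_1<t_2<\cdots$, called impulse times, and no bound is placed on its values. Write

$$\tau_{\min}=\min_i\,(t_{i+1}-t_i),\qquad \tau_{\max}=\max_i\,(t_{i+1}-t_i),$$

and assume throughout that $\tau_{\max}<\infty$.

For this problem, Bako [1] analyzed a recursive least squares identifier with residual-dependent weights, which goes back to [3]. His main result [1, Theorem 6] says that the estimation error enters an explicit ball exponentially fast if the data are rich and the impulses are far enough apart. The proof starts from the Lyapunov function of the noise-free theory [7] and returns to the Euclidean norm at every impulse. One Schur complement argument gives contraction outside the ball, a second shows that the ball cannot be left, and both are used in proofs by contradiction. We know of no other proof of this result. Weights of the same form appear in robust Kalman filtering [4], where the influence of a single outlier is shown to be bounded, and a class of optimization-based adaptive identifiers is studied in [2].

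The contribution of this note is a proof that never separates the inside of the ball from the outside. Whatever its size, an impulse can do no more than multiply the Lyapunov function by a constant and add one. Convergence then follows by summing a geometric series. The Lyapunov function and inequality (9) below are those of [1]. We derive (9) by the standard completion of squares (see, e.g., [5]). Balancing growth at impulses against decay between them is the usual dwell-time principle for impulsive systems [6]. No result from these works is needed in the proofs.

One point about the statement requires care. The constants of [1] are defined on a finite horizon and are redefined on an infinite horizon after the theorem. We prove the result in both cases. The conclusion for all time does need the hypothesis for all time: with the hypothesis on a single finite horizon, it is false.

Section 2 recalls the identifier, Section 3 contains the proof, and Section 4 gives the example concerning the horizon.

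## 2 The weighted recursive least squares identifier

Fix $\lambda\in(0,1)$, $\varepsilon_0>0$, an initial estimate $\theta(0)$ and a matrix $R(0)\succ0$. Define the prediction error and the weight by

$$e(t)=y(t)-x(t)^\top\theta(t-1),\qquad w(t)^2=\frac1{e(t)^2+\varepsilon_0}. \tag{2}$$

The estimate $\theta(t)$ is the minimizer of

$$J_t(\theta)=w(t)^2\big(y(t)-x(t)^\top\theta\big)^2+\lambda\big(\theta-\theta(t-1)\big)^\top R(t-1)\big(\theta-\theta(t-1)\big), \tag{3}$$

and

$$R(t)=\lambda R(t-1)+w(t)^2x(t)x(t)^\top. \tag{4}$$

This is the RW-RLS algorithm of [1, Eqs. (4)–(7)], with $R(t)$ written for $P^{-1}(t)$. Explicitly,

$$\theta(t)=\theta(t-1)+w(t)^2e(t)R(t)^{-1}x(t). \tag{5}$$

## 3 Convergence analysis

Let $\tilde\theta(t)=\theta(t)-\theta^o$ and $V(t)=\tilde\theta(t)^\top R(t)\tilde\theta(t)$. Norms are Euclidean, and $\mathbf B(0,r)$ is the closed ball of radius $r$. Fix a horizon $N$ with $\tau_{\max}\le N\le\infty$. As in [1, Eqs. (17)–(18)], set

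$$\gamma=\inf_{0\le t\le N}\lambda_{\min}[R(t)],\qquad \mu=\sup_{\substack{\tau_{\max}\le t\le N\\ 0\le\tau\le\tau_{\max}}}\frac{\lambda_{\max}[R(t-\tau)]}{\lambda_{\min}[R(t)]}\ \ge1 .$$

When $\gamma>0$, which is automatic for finite $N$, put

$$a=\lambda^{\tau_{\min}}\Big(1+\frac1{\lambda\gamma\varepsilon_0}\Big).$$

Condition (19) of [1] then takes the following form.

**Assumption 1.** *On the horizon $N$, we have $\gamma>0$ and $\mu a<\lambda$.*

The radii of [1, Eqs. (21), (31)] are

$$r_0^2=\frac1{\gamma(\lambda-\mu a)},\qquad r_1^2=\max(1,\mu\lambda)\,r_0^2. \tag{6}$$

For $t\ge t_1$, let $k=k(t)$ be the number of impulse times in $(t_1,t]$. Thus $t_{k+1}\le t<t_{k+2}$, and

$$t_{k+1}\le t_1+k\tau_{\max},\qquad t<t_1+(k+1)\tau_{\max}. \tag{7}$$

In particular, $k(t)$ grows at least linearly with $t$.

**Lemma 1.** *Suppose that $\|x(t)\|\le1$ for all $t$ and that $\gamma>0$. Then, for $t_1\le t\le N$,*

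$$V(t)\le\lambda^{t-t_{k+1}}\Big(a^kV(t_1)+\sum_{j=0}^{k-1}a^j\Big). \tag{8}$$

**PROOF.** The quadratic function $J_t$ is nonnegative, has Hessian $2R(t)$ and is minimal at $\theta(t)$. Hence $J_t(\theta^o)=J_t(\theta(t))+V(t)\ge V(t)$, that is,

$$V(t)\le\lambda V(t-1)+w(t)^2f(t)^2. \tag{9}$$

Let $z=x(t)^\top\tilde\theta(t-1)$. Then $f(t)=e(t)+z$ and $z^2\le V(t-1)/\gamma$. The Cauchy–Schwarz inequality for the vectors $(e(t),\sqrt{\varepsilon_0})$ and $(1,z/\sqrt{\varepsilon_0})$ gives

$$w(t)^2f(t)^2=\frac{(e(t)+z)^2}{e(t)^2+\varepsilon_0}\le1+\frac{z^2}{\varepsilon_0}\le1+\frac{V(t-1)}{\gamma\varepsilon_0}. \tag{10}$$

By (9), $V(t)\le\lambda V(t-1)$ whenever $t$ is not an impulse time. Therefore, for $t_{i+1}\le N$,

$$V(t_{i+1})\le\Big(\lambda+\frac1{\gamma\varepsilon_0}\Big)\lambda^{t_{i+1}-t_i-1}V(t_i)+1\le aV(t_i)+1. \tag{11}$$

Iterating (11) $k$ times, and then using (9) from $t_{k+1}$ to $t$, gives (8). $\square$

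The convergence theorem follows at once.

**Theorem 2 (Convergence in finite time).** *Let $N=\infty$. Suppose that $\|x(t)\|\le1$ for all $t$, that $\gamma>0$ and that $a<1$. Then*

$$\|\tilde\theta(t)\|^2\le\frac{V(t_1)}\gamma\,a^{k(t)}+r_*^2\quad\text{for all }t\ge t_1,\qquad\text{where }r_*^2=\frac1{\gamma(1-a)}. \tag{12}$$

*Assumption 1 implies $a<1$ and $r_*<r_0\le r_1$. Under that assumption, $\tilde\theta(t)$ therefore converges exponentially fast to $\mathbf B(0,r_1)$ and lies in it from a finite time on.*

**PROOF.** Inequality (12) follows from (8) and $\gamma\|\tilde\theta(t)\|^2\le V(t)$. Since $\mu\ge1$, Assumption 1 gives $1-a>\lambda-\mu a>0$, and so $r_*<r_0$. By (7), $a^{k(t)}$ tends to zero exponentially in $t$. $\square$

On a finite horizon, one must also know that the ball is reached before time $N$. Let $K$ be the least positive integer with

$$\lambda^{K-1}\|\tilde\theta(t_1)\|^2\le r_0^2 .$$

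This is the number defined in [1, Eq. (20)] whenever that number is positive. The assumption made in [1] includes $N\ge t_1+K\tau_{\max}$. The next result shows that this is enough time. It follows by expressing (8) in terms of $\mu$.

**Theorem 3 (Entry time).** *Let $N$ be finite or infinite. Suppose that $\|x(t)\|\le1$ for all $t$ and that Assumption 1 holds. Then, for $\max(t_1,\tau_{\max})\le t\le N$,*

$$\|\tilde\theta(t)\|^2\le\max(1,\mu\lambda)\,\max\big(\lambda^{k(t)}\|\tilde\theta(t_1)\|^2,\ r_0^2\big). \tag{13}$$

*In particular, $\tilde\theta(t)\in\mathbf B(0,r_1)$ for $t_*\le t\le N$, where $t_*=\max(t_K,\tau_{\max})\le t_1+K\tau_{\max}$.*

**PROOF.** The case $t=t_1$ is trivial. For $t>t_1$, go from $t_1$ to $t$ through the points $\min(t,\,t_1+j\tau_{\max})$. This takes $\ell=\lceil(t-t_1)/\tau_{\max}\rceil$ steps, each of length at most $\tau_{\max}$ and each ending in $[\tau_{\max},N]$. Applying the definition of $\mu$ at every step gives

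$$V(t_1)\le\mu^\ell\,\lambda_{\min}[R(t)]\,\|\tilde\theta(t_1)\|^2 .$$

By (7), $\ell\le k$ if $t=t_{k+1}$, and $\ell\le k+1$ otherwise. Hence $\lambda^{t-t_{k+1}}\mu^\ell\le\max(1,\mu\lambda)\,\mu^k$.

Put $\beta=\mu a/\lambda$, so that $a\le\beta<1$. Dividing (8) by $\lambda_{\min}[R(t)]\ge\gamma$, we obtain

$$\|\tilde\theta(t)\|^2\le\max(1,\mu\lambda)\Big[\beta^k\,\lambda^k\|\tilde\theta(t_1)\|^2+(1-\beta^k)\,\frac1{\gamma(1-\beta)}\Big].$$

The bracket is a convex combination of $\lambda^k\|\tilde\theta(t_1)\|^2$ and $1/(\gamma(1-\beta))=\lambda r_0^2$. This proves (13). Finally, $k(t)\ge K-1$ for $t\ge t_K$, and $t_K\le t_1+(K-1)\tau_{\max}$. $\square$

**Discussion of the hypotheses.** Theorem 6 of [1] also assumes that $\|x(t)\|=1$ and that the regressors are persistently exciting (PE). The latter means that the sums of $x(t)x(t)^\top$ over windows of some fixed length $T$ lie between two fixed positive multiples of $I$. The proof above does not use PE, since all the richness it needs is expressed by $\gamma$ and $\mu$. Theorem 2 needs only $\gamma$: it replaces the condition $\mu a<\lambda$ by $a<1$, and the radius $r_1$ by $r_*$. As in [1], these constants depend on the weights, and hence on the trajectory of the algorithm.

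## 4 An example concerning the horizon

We show that the hypotheses of [1] on one finite horizon, however long, do not imply convergence for all time.

Take $n=2$, with standard basis $v_1,v_2$, and let

$$\theta^o=\theta(0)=0,\qquad R(0)=I,\qquad\lambda=\tfrac12,\qquad\varepsilon_0=1,\qquad t_i=8i .$$

Let $N\ge16$ be any multiple of $8$, and choose the data as follows.

- For $t\le N$, let $x(t)=v_1$ at odd times and $x(t)=v_2$ at even times, and let $f(t_i)=1$.
- For $t>N$, let $x(t)=v_2$ at impulse times and $x(t)=v_1$ at all other times, and let $f(t_i)=\theta_2(t_i-1)+1$.

The regressors have unit norm and are PE with $T=8$. The matrix $R(t)$ is diagonal, and its entries are at most $2$ because $w(t)^2\le1$. By (5), when $x(t)=v_j$ only the coordinate $\theta_j$ changes. It moves towards $y(t)$ by the fraction $w(t)^2/R_{jj}(t)\in(0,1)$. In particular, $\theta_1(t)=0$ for all $t$.

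Up to time $N$ we have $y(t)\in\{0,1\}$, so $\theta_2(t)\in[0,1]$ and $w(t)^2\ge\frac12$. Each diagonal entry of $R$ receives a weight at every second step. It follows that $\frac14\le\gamma\le1$ and $\mu\le8$, and therefore

$$\mu a\le8\cdot2^{-8}\cdot9=\tfrac9{32}<\lambda .$$

Moreover $r_0^2\ge2>\|\tilde\theta(t_1)\|^2$, so $K=1$ and $t_1+K\tau_{\max}=16\le N$. All the hypotheses of [1, Theorem 6] thus hold on the horizon $N$.

After time $N$, every impulse has $e(t)=1$ and $w(t)^2=\frac12$, so it increases $\theta_2$ by at least $\frac14$. Between impulses, $\theta_2$ is constant. Hence $\|\tilde\theta(t)\|\to\infty$.

**Remark 4.** The additional condition $\tau_{\min}>T$, mentioned in [1, Remark 2], does not keep the error in the ball either. Keep the same sequence $f$, and for $t>N$ replace $v_1$ by $(\cos\delta,\,(-1)^t\sin\delta)^\top$ with $0<\delta<\pi/2$. The regressors are now PE with $T=2$, and the constants on the horizon $N$ are unchanged. For fixed $t$, the estimate $\theta(t)$ is continuous in $\delta$ at $\delta=0$. So the error still leaves $\mathbf B(0,r_1)$ when $\delta$ is small.

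## 5 Conclusion

For regressors of norm at most one and bounded gaps between impulses, the convergence of the RW-RLS identifier follows from the recursion $V(t_{i+1})\le aV(t_i)+1$. This recursion comes from one completion of squares and one application of the Cauchy–Schwarz inequality. It gives the ball, rate and entry-time bound of [1] on every horizon on which the dwell-time condition holds, and a smaller limiting ball when that horizon is infinite. The example shows that the restriction to such horizons cannot be removed.
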